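\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive Finite Differences for Subgradient Approximation: $\Theta(\sqrt{\log(1/\varepsilon)})$ Evaluations Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adaptive Finite Differences for Subgradient Approximation}
\institute{}
\maketitle

\begin{abstract}
A finite difference estimate of the gradient is defined even where the function is not differentiable, but there it need not be close to any subgradient. In two variables, Khan and Yuan showed that four directional derivatives always give an exact subgradient. We study the problem for convex Lipschitz functions of $n\ge3$ variables. We first show that no deterministic procedure that always terminates can compute an exact subgradient from directional derivatives. We then prove that, in every fixed dimension $n\ge3$, the number of exact function values or directional derivatives that a deterministic scheme needs for accuracy $\varepsilon$ is $\Theta(\sqrt{\log(1/\varepsilon)})$. The optimal worst-case error after $N$ evaluations is therefore $2^{-\Theta(N^2)}$. This is faster than bisection, although no smoothness is assumed, and it is attained by an explicit adaptive scheme. In contrast, every fixed stencil has error at least $1/(4N^3)$. Our upper and lower bounds differ by a factor $O(\sqrt n)$ at most. For $2^{-n}\le\varepsilon\le n^{-C}$ they agree up to an absolute constant and give $\Theta(n\log(1/\varepsilon))$.
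\end{abstract}

\section{Introduction}

Many derivative-free methods replace the gradient by an estimate built from function values, either by finite differences or by sampling random directions \cite{berahas,ns}. A sampled estimate can be poor in an individual run. For this reason Boresta, Colombo, De Santis and Lucidi \cite{bcdl} proposed a deterministic alternative, the Normalized Mixed Finite Difference scheme (NMXFD). They derive it from a weak derivative filtered by a Gaussian kernel, and observe that the underlying functional makes sense without differentiability. Their error bound for the scheme, however, needs a Lipschitz Hessian.

We ask how accurate a deterministic estimate can be when differentiability really is dropped. We consider convex functions, for which the natural target is a subgradient.

The closest earlier result is due to Khan and Yuan \cite{ky}. They proved that in two variables the limit of the central differences, which they call the compass difference, is always a subgradient; see also \cite{stud} for an earlier method in the plane. They showed that the construction fails in three variables. This leaves open whether more directions, a nonlinear formula or an adaptive procedure can repair it.

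In general dimension, lexicographic differentiation \cite{lex} gives an exact subgradient, but it requires iterated directional derivatives. Discrete gradients \cite{bks} use finite steps and come with asymptotic guarantees. The ellipsoid method \cite{gls} reduces such questions to a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$. If randomization is allowed, $O(n)$ exact values near a random point suffice with high probability \cite{lsv}. Recent lower bounds for exact values \cite{kerger,zzql} concern a whole minimization, and they stop growing once $\varepsilon$ is below order $n^{-1/2}$. The exponential lower bounds of \cite{korn} concern nonconvex functions. We know of no earlier lower bound for computing one subgradient of a convex function that diverges as $\varepsilon\to0$, and of no deterministic upper bound of order $o(\log(1/\varepsilon))$ for $n\ge3$.

We show that the compass difference cannot be repaired, and we determine the cost of an approximate substitute: it is $\Theta(\sqrt{\log(1/\varepsilon)})$ in every fixed dimension $n\ge3$. The square root comes from a trade-off. By spending $O(k)$ evaluations on bisection, we build a local linear model that is accurate to $k$ bits. Each further group of $O(1)$ evaluations then gains order $k$ bits. The total is $O(k+\log(1/\varepsilon)/k)$, and the lower bound shows that no deterministic scheme improves on the best choice of $k$.

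Section \ref{s2} defines the problem and states the main theorem. Section \ref{s3} presents the new scheme. Section \ref{s4} gives the lower bounds, with the longest proof deferred to the Appendix. Section \ref{s5} discusses the limits of the results.

\section{The Subgradient Estimate}\label{s2}

Let $f:\R^n\to\R$ be convex and $1$-Lipschitz for the Euclidean norm $|\cdot|$. Logarithms are in base 2. For $\sigma>0$, the Goldstein subdifferential \cite{gold} is
\[
\partial_\sigma f(x)=\conv\bigcup_{|y-x|\le\sigma}\partial f(y).
\]
This is the natural target for an estimate computed at scale $\sigma$, because it contains every average of gradients taken within distance $\sigma$ of $x$.

The $i$-th entry of NMXFD is a convex combination of central differences along the coordinate vector $e_i$. Take $f(x)=\max_i x_i$ and $x=0$, with $n\ge2$. All these differences equal $1/2$, while $\partial_\sigma f(0)=\partial f(0)$ is the unit simplex. The distance of the estimate from this set is $(n-2)/(2\sqrt n)$, whatever the weights and the steps. It vanishes for $n=2$, in agreement with \cite{ky}, and for no larger $n$.

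We therefore allow arbitrary deterministic schemes. A \emph{scheme} chooses each query, and finally an output $p\in\R^n$, as an arbitrary function of the previous answers. The answers are exact. There are two versions of the problem.
\begin{itemize}
\item[$\bullet$] The scheme evaluates $f$ and must achieve $\dist(p,\partial_\sigma f(x))\le\varepsilon$. Let $N_{\rm val}(n,\varepsilon)$ be the least worst-case number of evaluations. By translation and scaling, it does not depend on $x$ or $\sigma$.
\item[$\bullet$] The scheme evaluates directional derivatives $f'(x;d)$ at the given point $x$, as in \cite{ky}, and must achieve $\dist(p,\partial f(x))\le\varepsilon$. Let $N_{\rm dir}(n,\varepsilon)$ be the corresponding number.
\end{itemize}
The function $f'(x;\cdot)$ is the support function $h_K(d)=\max_{g\in K}\ip gd$ of $K=\partial f(x)$. Every nonempty compact convex subset $K$ of the unit ball occurs, by taking $f=h_K$ and $x=0$. The second problem is thus that of finding a point of a convex set from its support function. Since $\partial_\sigma h_K(0)=K$, we have
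\begin{equation}\label{compare}
N_{\rm dir}(n,\varepsilon)\le N_{\rm val}(n,\varepsilon).
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $n\ge3$, $0<\varepsilon\le n^{-C}$ and $L=\log(1/\varepsilon)$. Then
\[
c\min\{nL,\ n^{3/2}\sqrt L\}\le N_{\rm dir}(n,\varepsilon)\le N_{\rm val}(n,\varepsilon)\le C\min\{nL,\ n^2\sqrt L\}.
\]
In particular, both quantities are $\Theta(\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$ with $n$ fixed. They are $\Theta(n\log(1/\varepsilon))$, with absolute constants, for $2^{-n}\le\varepsilon\le n^{-C}$.
\end{theorem}

\noindent\textbf{Proof}: The first two inequalities are Theorem \ref{lower} and (\ref{compare}). For the last, use the first bound of Theorem \ref{upper} when $\sqrt L\le n$, and the second when $\sqrt L>n$. \hfill$\square$

\medskip
The result for $N_{\rm dir}$ also holds for Clarke regular $1$-Lipschitz functions. For these, $f'(x;\cdot)$ is the support function of the Clarke subdifferential.

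\section{A New Estimate of the Subgradient}\label{s3}

All balls in this section are closed and have positive radius. For a ball $B$, put $G(B)=\bigcup_{y\in B}\partial f(y)$. This is a nonempty subset of the unit ball. The scheme works with nonconstant affine functions $\phi(g)=\ip gv+\phi(0)$ of the \emph{subgradient}, which it measures by finite differences along $v$.

\begin{lemma}[Probe]\label{probe}
Given $B$, $\phi$ and $\omega>0$, three evaluations of $f$ give balls $B^-,B^0,B^+\subset B$ and numbers $\inf_{G(B)}\phi\le\alpha\le\beta\le\sup_{G(B)}\phi$ such that
\[
\phi\le\alpha+\omega\ \text{ on }G(B^-),\qquad \phi\ge\beta-\omega\ \text{ on }G(B^+),
\]
and $\alpha-\omega\le\phi\le\beta+\omega$ on $G(B^0)$.
\end{lemma}

\noindent\textbf{Proof}: Let $B$ have center $z$ and radius $R$, and let $h=R/(2|v|)$. Put
\[
\alpha=\phi(0)+\frac{f(z)-f(z-hv)}h,\qquad \beta=\phi(0)+\frac{f(z+hv)-f(z)}h .
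\]
Every $g\in\partial f(y)$ satisfies
\[
\frac{f(y)-f(y-hv)}h\le\ip gv\le\frac{f(y+hv)-f(y)}h .
\]
Taking $y=z-hv$, $z$, $z+hv$ gives the bounds on $\alpha$ and $\beta$. Moving $y$ by at most $\omega h/2$ changes either quotient by at most $\omega$. So we can take the balls of radius $\min\{\omega h/2,R/2\}$ around these three points. \hfill$\square$

\begin{lemma}[Bisection]\label{bis}
Suppose that $|\phi|\le r$ on $G(B)$, and let $0<\omega\le r$. Then $O(1+\log(r/\omega))$ evaluations give a ball $B'\subset B$ and a number $t\in[-r,r]$ with $|\phi-t|\le\omega$ on $G(B')$.
\end{lemma}

\noindent\textbf{Proof}: Suppose that $\phi(G(B))$ lies in a known interval of length $w$, and probe with tolerance $w/4$. If $\alpha$ is at most the midpoint, pass to $B^-$. Otherwise $\beta$ exceeds the midpoint, and we pass to $B^+$. In both cases we obtain a known subinterval of length $3w/4$. Repeat until the length is at most $2\omega$. \hfill$\square$

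\medskip
Applying Lemma \ref{bis} to the coordinates $g_1,\dots,g_n$ in turn, on nested balls, is a finite-step form of lexicographic differentiation \cite{lex}. It locates a subgradient at a single point. The faster scheme keeps several balls and locates a convex combination of their subgradients. It does not need to know either these subgradients or their weights to accuracy $\varepsilon$.

Fix $0<\theta\le1/(16n)$. A \emph{frame} consists of a set $I$ of $m$ coordinates, balls $B_0,\dots,B_m$ inside the ball of radius $\sigma$ around $x$, and affine functions $\lambda_0,\dots,\lambda_m$ with two properties:
\begin{itemize}
\item[(F1)] The $\lambda_a$ depend only on $g_I=(g_i)_{i\in I}$, their sum is identically $1$, and $g_I\mapsto(\lambda_1,\dots,\lambda_m)$ is a bijection onto $\R^m$.
\item[(F2)] For every $b$ and every $g\in G(B_b)$, we have $\sum_a|\lambda_a(g)-\delta_{ab}|\le m\theta^2/n$, where $\delta_{ab}$ is the Kronecker symbol.
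\end{itemize}
Thus the $\lambda_a$ are approximate barycentric coordinates. Shrinking the balls preserves a frame.

Suppose that $|t_a|\le r$ and $|\phi-t_a|\le\omega$ on $G(B_a)$ for every $a$. Then (F2) gives
\begin{equation}\label{corr}
\Big|\phi-\sum_a t_a\lambda_a\Big|\le\omega+\theta^2r\quad\text{on every }G(B_b).
\end{equation}
We call the replacement of $\phi$ by $\phi-\sum_a t_a\lambda_a$ a \emph{correction}. It is analogous to a step of the classical chord method, with the frame in place of an approximate inverse Jacobian.

\medskip\noindent\textit{The scheme}

\noindent Start with $I=\emptyset$, $\lambda_0=1$, and $B_0$ the ball of radius $\sigma$ around $x$. Treat the coordinates $i=1,\dots,n$ in turn. For coordinate $i$, start with $\phi(g)=g_i$ and $r=1$. We maintain
\begin{equation}\label{inv}
\phi(g)=g_i+(\text{an affine function of }g_I),\qquad |\phi|\le r\ \text{ on every }G(B_a).
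\end{equation}
If $r\le\varepsilon/\sqrt n$, store $\phi_i=\phi$ and go to the next coordinate. Otherwise probe each $B_a$ with tolerance $\theta r$, obtaining $\alpha_a\le\beta_a$.

\smallskip\noindent\emph{Case 1: $\beta_a-\alpha_a\le4\theta r$ for all $a$.} Replace each $B_a$ by $B_a^0$, and correct $\phi$ with $t_a=(\alpha_a+\beta_a)/2$. By (\ref{corr}) with $\omega=3\theta r$, the invariant (\ref{inv}) holds with $4\theta r$ in place of $r$. Repeat with this new value of $r$.

\smallskip\noindent\emph{Case 2: $\beta_b-\alpha_b>4\theta r$ for some $b$.} Enlarge the frame by the following steps, and then go to the next coordinate.
\begin{enumerate}
\item Put $B_{m+1}=B_b^+$, and replace $B_b$ by $B_b^-$.
\item Apply Lemma \ref{bis} to $\phi$ on each of $B_0,\dots,B_m$ with accuracy $\theta^2r$, and correct. Do the same to the corrected function with accuracy $2\theta^4r$. Call the result $\psi$.
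\item Apply Lemma \ref{bis} to $\psi$ on $B_{m+1}$, with initial bound $3r$, to obtain $t$ with $|\psi-t|\le4\theta^4r$ on $G(B_{m+1})$.
\item Put $\lambda_{m+1}=\psi/t$, replace $\lambda_b$ by $\lambda_b-\lambda_{m+1}$, and add $i$ to $I$.
\end{enumerate}
In steps 2 and 3, each ball is replaced by the smaller ball that the lemma returns.

When all coordinates have been treated, output the point $p$ defined by
\begin{equation}\label{out}
\lambda_a(p)=\frac1{m+1}\quad(0\le a\le m),\qquad\phi_i(p)=0\quad(i\notin I).
\end{equation}
By (F1) and (\ref{inv}), this linear system has a unique solution.

\begin{lemma}\label{grow}
Case 2 produces a frame.
\end{lemma}

\noindent\textbf{Proof}: On $G(B_0),\dots,G(B_m)$, inequality (\ref{corr}) bounds the first corrected function by $2\theta^2r$, and then bounds $|\psi|$ by $4\theta^4r$. The ball $B_{m+1}$ lies in the old $B_b$. Hence on $G(B_{m+1})$ we have $|\psi|\le r+(1+\theta^2)(r+2\theta^2r)\le3r$, as step 3 requires.

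Take $g^+\in G(B_{m+1})$ and $g^-\in G(B_b)$. The probe gives $\phi(g^+)-\phi(g^-)\ge2\theta r$. The old frame gives $\sum_a|\lambda_a(g^+)-\lambda_a(g^-)|\le2\theta^2$. So the two corrections change this difference by at most $2\theta^2(r+2\theta^2r)$, and
\[
t\ge2\theta r-2\theta^2r-12\theta^4r\ge\theta r .
\]
It follows that $\lambda_{m+1}$ is within $4\theta^3$ of $1$ on $G(B_{m+1})$, and within $4\theta^3$ of $0$ on the other sets $G(B_a)$. The bound in (F2) increases by at most $8\theta^3\le\theta^2/n$. Property (F1) is preserved because $\lambda_{m+1}$ is $g_i/t$ plus an affine function of the old coordinates $g_I$. \hfill$\square$

\begin{theorem}\label{upper}
For $n\ge2$ and $0<\varepsilon\le1/2$,
\[
N_{\rm val}(n,\varepsilon)=O\big(n\log(n/\varepsilon)\big)\quad\text{and}\quad
N_{\rm val}(n,\varepsilon)=O\big(n^2(\sqrt{\log(1/\varepsilon)}+\log n)\big).
\]
All evaluations can be made within distance $\sigma$ of $x$.
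\end{theorem}

\noindent\textbf{Proof}: For the first bound, apply Lemma \ref{bis} to each coordinate with accuracy $\varepsilon/\sqrt n$, on nested balls.

For the second, run the scheme. In the final frame choose any $g^b\in G(B_b)$, and form the matrix $\Lambda_{ab}=\lambda_a(g^b)$. By (F2), it differs from the identity by at most $(n+1)\theta^2\le1/3$ in the maximum row sum norm. So the solution $w$ of $\Lambda w=(1,\dots,1)^T/(m+1)$ exists and is positive. The columns of $\Lambda$ sum to $1$, so $\sum_bw_b=1$. Therefore
\[
\bar g=\sum_bw_bg^b\in\partial_\sigma f(x),\qquad\lambda_a(\bar g)=\frac1{m+1}\quad\text{for all }a.
\]
By (F1) and (\ref{out}), $\bar g_I=p_I$. For $i\notin I$, every final ball lies in one of the balls present when $\phi_i$ was stored. Hence $|\bar g_i-p_i|=|\phi_i(\bar g)|\le\varepsilon/\sqrt n$. This proves $|\bar g-p|\le\varepsilon$.

To count evaluations, take $\theta=2^{-k}$ with $k=\sqrt{\log(1/\varepsilon)}+\log(16n)$. Since $4\theta\le2^{-k/2}$, each coordinate needs at most $1+2\log(\sqrt n/\varepsilon)/k=O(k)$ rounds of probes. Each round uses at most $3(n+1)$ evaluations. Case 2 occurs at most once per coordinate and uses $O(nk)$ evaluations. The total is $O(n^2k)$. \hfill$\square$

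\section{Estimation Error of an Arbitrary Scheme}\label{s4}

In this section $n\ge3$, $x=0$ and $f=h_K$. Values and directional derivatives at $0$ then coincide, and the target is $K$ in both versions of the problem. Each lower bound exhibits two sets $K_+$ and $K_-$ that give the same answers but lie in distinct parallel affine subspaces.

\medskip\noindent\textit{Fixed stencils}

\noindent We first consider schemes that, like NMXFD, choose all their queries in advance.

\begin{proposition}\label{fixed}
Every scheme with $N\ge1$ queries chosen in advance has worst-case error at least $1/(4N^3)$, whether or not its output is linear in the answers.
\end{proposition}

\noindent\textbf{Proof}: By restricting to sets in $\R^3$, we may assume that $n=3$ and that the queries $d_1,\dots,d_N$ are nonzero. For each pair $(i,j)$ choose a two-dimensional subspace containing $d_i$ and $d_j$. Put $a=1/(2N^2)$. The points of the unit sphere within distance $a$ of such a subspace form a fraction $a$ of the sphere. So some unit vector $v$ is at distance at least $a$ from all of them. Let $y(\cdot)$ be the orthogonal projection onto $v^\perp$, and let $y_j=y(d_j)$. Then $|y(\xi)|\ge a|\xi|$ on each of these subspaces.

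Let $t_j\in v^\perp$ be a unit vector orthogonal to $y_j$. Put $Q=N^{-1}\sum_j[-t_j,t_j]$ and $c_j=h_Q(d_j)$. The face of $Q$ in direction $d_j$ contains a segment $w_j+[-t_j,t_j]/N$. Hence
\[
c_i-\ip{w_j}{d_i}\ge\dist(y_i,\R y_j)/N .
\]
Let $z_j=v-\ip v{d_j}y_j/|y_j|^2$. Then $\ip{z_j}{d_j}=0$, $\ip{z_j}v=1$ and $|z_j|\le1/a$. Choose $\xi=d_i-\lambda d_j$ with $y(\xi)\perp y_j$. This gives
\[
|\ip{z_j}{d_i}|=|\ip v\xi|\le\dist(y_i,\R y_j)/a .
\]
So both sets $K_\pm=\conv\{w_j\pm(a/N)z_j:1\le j\le N\}$ have support values $c_1,\dots,c_N$. They lie in the ball of radius $2$ and in the planes $\ip gv=\pm a/N$. After scaling by $1/2$, any output is at distance at least $a/(2N)$ from one of them. \hfill$\square$

\medskip\noindent\textit{Adaptive schemes}

\noindent Against an adaptive scheme, the subspace must be kept undecided. From now on $m=\lceil n/2\rceil\ge2$ and $q=n-m\ge n/3$. Write $d=(d',d'')\in\R^m\times\R^q$. For a matrix $Z=(A,b)\in\R^{q\times(m+1)}$, put
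\[
E_Z=\{(w,Aw+b):w\in\R^m\},\qquad y_Z(d)=d'+A^Td''.
\]
Let $\Omega_0$ be the set of matrices $Z$ of Frobenius norm less than $1/2$.

A \emph{transcript} is a list of queries and answers $(d_j,c_j)$, $1\le j\le t$. We always begin it with the $2m$ pairs $(\pm e_i,1)$, $i\le m$. A query that is a nonnegative multiple of an earlier one is answered by homogeneity and is not recorded. Let
\[
P=\{g\in\R^n:\ip g{d_j}\le c_j\text{ for all }j\}.
\]
In the coordinate $w$, the section $P\cap E_Z$ is the polytope
\[
P_Z=\{w:\ip w{y_j}\le\beta_j\text{ for all }j\}\subset[-1,1]^m,
\]
where $y_j=y_Z(d_j)$ and $\beta_j=c_j-\ip b{d_j''}$. Let $F_j=\{w\in P_Z:\ip w{y_j}=\beta_j\}$. If every $F_j$ is nonempty, the support function of $P\cap E_Z$ agrees with the transcript.

All the sets $K$ that we construct lie in the ball of radius $3\sqrt n$. The scheme receives the answers divided by $3\sqrt n$, so that they come from a $1$-Lipschitz function.

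\begin{proposition}\label{exact}
For $n\ge3$, no deterministic scheme stops on every convex $1$-Lipschitz function and always has error zero. This holds even if the number of queries may depend on the function.
\end{proposition}

\noindent\textbf{Proof}: Call $Z\in\Omega_0$ \emph{strict} if, for every $j$, we have $y_j\ne0$ and $F_j$ contains a point $w_j$ at which all the other inequalities are strict. The strict matrices form an open set, which is initially $\Omega_0$. We answer so that it stays nonempty.

Let $d$ be a new query. If $d$ and $d_j$ are linearly independent, then so are $y_Z(d)$ and $y_j$ for almost every $Z$. Indeed, the kernel of $y_Z$ is a general subspace of dimension $q\le n-2$. So there is a strict $Z$ for which $y=y_Z(d)$ lies on none of the closed rays $\R_+y_j$. No $w_j$ then maximizes $\ip wy$ over $P_Z$. Choose $\beta$ strictly between $\max_j\ip{w_j}y$ and this maximum, and answer $\beta+\ip b{d''}$. The new hyperplane meets the interior of $P_Z$, so $Z$ remains strict.

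If the scheme stops, take two strict matrices that differ only in $b$. They give disjoint sets consistent with all the answers, so the output is wrong for one of them. If it never stops, choose a consistent set after each query. By the Blaschke selection theorem a subsequence converges. Its limit is consistent with every answer, and the scheme does not stop on that set. \hfill$\square$

\medskip
The main lower bound is a quantitative version of this construction.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ such that, for $n\ge3$ and $0<\varepsilon\le n^{-C}$,
\[
N_{\rm dir}(n,\varepsilon)\ge c\min\big\{n\log(1/\varepsilon),\ n^{3/2}\sqrt{\log(1/\varepsilon)}\big\}.
\]
\end{theorem}

\noindent\textbf{Proof}: The proof is given in the Appendix.

\medskip
The proof uses two known devices. Measuring the uncertainty of a resisting oracle by volume is classical, and Kerger \cite{kerger} applies it to exact values. The step that restores general position, paid for by a volume count, is modeled on the density-restoring argument of G\"o\"os, Pitassi and Watson \cite{gpw}.

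\section{Conclusions}\label{s5}

Four directional derivatives give an exact subgradient in the plane. In every higher dimension, no terminating deterministic procedure does so, and accuracy $\varepsilon$ costs $\Theta(\sqrt{\log(1/\varepsilon)})$ evaluations. A deterministic error bound of the kind sought in \cite{bcdl} is therefore available for nonsmooth convex functions, with faster than geometric convergence. Proposition \ref{fixed} shows that such convergence requires adaptivity.

Two limitations remain. For $\varepsilon<2^{-n}$, the bounds of Theorem \ref{main} can differ by a factor of order $\sqrt n$, and we do not know the correct power of $n$. Also, the scheme uses exact values and rapidly shrinking steps, and we make no claim about its behavior under noise. The lower bounds apply to any noise model that permits exact answers.

\appendix
\section*{Appendix}

\textbf{Proof of Theorem \ref{lower}.}
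Consider a scheme with at most $T$ queries and error at most $\varepsilon$. We keep the notation of Section \ref{s4} and put
\[
M=T+8n,\qquad u=\lfloor m/2\rfloor+1,\qquad k=C_0\Big(\frac Mn+\log M\Big),\qquad\ell=2^{-k}.
\]
Here $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. Every transcript has fewer than $M$ entries, and
\[
2\le u\le m,\qquad u-1\ge m/3,\qquad m+1-u\ge m/2 .
\]

\medskip\noindent\textit{The state of the adversary}

\noindent For $S\subset\R^m$, let $\nu(S)$ be the fraction of the unit sphere covered by the radial projection of $S\setminus\{0\}$. Call $Z$ \emph{admissible} for a transcript of length $t$ if $y_j\ne0$ and $\beta_j>0$ for all $j$, and
\[
\nu(F_j)\ge4^{-t}\quad(j\le t),\qquad\nu(F_1\cup\dots\cup F_{2m})\ge\tfrac34+4^{-t}.
\]
Every $Z$ is admissible for the initial transcript.

Suppose that a half-space $\ip wy\le\beta$, with $y\neq0$ and $\beta>0$, contains a subset $S$ of the boundary of $[-1,1]^m$ with $\nu(S)\ge3/4$. Then it contains at least $3/4$ of the unit sphere. The band $0\le w_1\le a$ covers a fraction at most $a\sqrt m$ of the sphere, so
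\begin{equation}\label{inrad}
\beta\ge\rho|y|,\qquad\rho=\frac1{4\sqrt m}.
\end{equation}
In particular, $P_Z$ contains the ball of radius $\rho$ around $0$ when $Z$ is admissible. Radial projection onto this ball does not increase distances. Hence, for measurable $S\subset F_j$,
\begin{equation}\label{area}
\nu(S)\ge8^{-M}\quad\Longrightarrow\quad\vol_{m-1}(S)\ge V_0,
\end{equation}
where $V_0=8^{-M}\rho^{m-1}\vol_{m-1}(\mathbb S^{m-1})\ge8^{-M}m^{-Cm}$.

The adversary maintains a Borel set $\Omega\subset\Omega_0$ of admissible matrices with positive volume, a symmetric $q\times q$ matrix $H\succeq I_q$, and a counter $s$. They satisfy
\begin{equation}\label{diam}
\tr\big((Z-\tilde Z)^TH(Z-\tilde Z)\big)\le1+s\qquad(Z,\tilde Z\in\Omega).
\end{equation}
Initially $\Omega=\Omega_0$, $H=I_q$ and $s=0$. We show below that $1+s\le M^2$ throughout, and we assume this in the lemmas.

For $\delta\in\R^q$ and $\xi\in\R^n$, put $|\delta|_H=|H^{1/2}\delta|$ and $[\xi]=|H^{-1/2}\xi''|$. Then $|\ip\delta{\xi''}|\le|\delta|_H[\xi]$. For $Z,\tilde Z\in\Omega$ and $w\in[-1,1]^m$, (\ref{diam}) gives
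\begin{equation}\label{diam2}
|(Z-\tilde Z)^T\xi''|\le M[\xi],\qquad|(A-\tilde A)w+b-\tilde b|_H\le M^2 .
\end{equation}

Call $Z$ \emph{generic} for a list of directions if
\begin{equation}\label{gen}
|y_Z(\xi)|\ge\ell[\xi]
\end{equation}
for every $\xi$ in the span of at most $u$ of them. In this case $y_Z$ is injective on each such span.

The first lemma shows that a large face survives a small translation of a generic subspace.

\begin{lemma}\label{shift}
Let $(d_i,c_i)$ be a finite list for whose directions $Z$ is generic, and define $y_i,\beta_i$ as before. Suppose that $y_j\ne0$ and that
\[
F=\{w:\ip w{y_j}=\beta_j,\ \ip w{y_i}\le\beta_i\text{ for all }i\}
\]
lies in $[-1,1]^m$ and has $\vol_{m-1}(F)\ge V_0$. If $|\delta|_H\le\ell^2$, then $E_Z+(0,\delta)$ contains a point $g$ with $\ip g{d_j}=c_j$ and $\ip g{d_i}\le c_i$ for all $i$.
\end{lemma}

\noindent\textbf{Proof}: Let $w_0$ be the centroid of $F$, and let $r_i=\beta_i-\ip{w_0}{y_i}\ge0$. A convex body $Q$ of dimension $m-1$ with centroid $0$ satisfies $-Q\subset(m-1)Q$ \cite{schneider}. So $\ip w{y_i}$ varies by at most $mr_i$ on $F$.

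Start with $J=\{j\}$. While $|J|<u$, add any index $i$ for which
\[
\dist(y_i,\spn\{y_a:a\in J\})>r_i/(2\ell),
\]
and stop if there is none. Suppose that $|J|$ reaches $u$. Orthonormalize the selected vectors in order, and complete them to an orthonormal basis. The first coordinate is constant on $F$. Each of the next $u-1$ coordinates lies in an interval of length $2m\ell$ once the preceding ones are fixed. Thus
\[
\vol_{m-1}(F)\le(2m\ell)^{u-1}(2\sqrt m)^{m-u}.
\]
Since $u-1\ge n/6$, this is less than $V_0$ for large $C_0$, a contradiction.

So the process stops with $|J|\le u-1$. With $U=\spn\{d_a:a\in J\}$, we then have $\dist(y_i,y_Z(U))\le r_i/(2\ell)$ for every $i$.

By (\ref{gen}), the functional $y_Z(\xi)\mapsto-\ip\delta{\xi''}$ is well defined on $y_Z(U)$ and has norm at most $\ell$. Represent it by a vector $e$ with $|e|\le\ell$. The linear functional
\[
\chi(\xi)=\ip e{y_Z(\xi)}+\ip\delta{\xi''}
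\]
vanishes on $U$. For each $i$, choose $\xi\in d_i+U$ with $|y_Z(\xi)|\le r_i/(2\ell)$. Inequality (\ref{gen}) applies to $\xi$, so
\[
|\chi(d_i)|=|\chi(\xi)|\le2\ell\,|y_Z(\xi)|\le r_i .
\]
Put $w=w_0+e$ and $g=(w,Aw+b+\delta)$. Then $\ip g{d_i}=c_i-r_i+\chi(d_i)\le c_i$, with equality for $i=j$. \hfill$\square$

\medskip
The second lemma bounds what one exact answer reveals.

\begin{lemma}\label{answer}
Let $d$ be a query that is not a nonnegative multiple of any of $d_1,\dots,d_t$. Suppose that every $Z\in\Omega$ is generic for $d_1,\dots,d_t,d$. Then there is an answer after which a fraction at least $\ell^4$ of the volume of $\Omega$ is still admissible.
\end{lemma}

\noindent\textbf{Proof}: Fix $Z\in\Omega$, and write $y=y_Z(d)$ and $\eta=4^{-t}$. By genericity, $y$ lies on none of the rays $\R_+y_j$. Let $\beta^*=\max_{P_Z}\ip wy$, attained at $w^*$. For $0\le\beta\le\beta^*$, put
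\[
V(\beta)=\nu\{w\in\partial P_Z:\ip wy\ge\beta\}.
\]
No facet of $P_Z$ lies in one of the hyperplanes $\ip wy=\beta$ with $\beta\geq 0$. So $V$ is continuous and nonincreasing, with $V(0)=1/2$ and $V(\beta^*)=0$. Choose $\bar\beta$ with $V(\bar\beta)=\eta/2$, and put
\[
D_Z=\beta^*-\bar\beta>0,\qquad c_Z=\bar\beta+\ip b{d''}.
\]
By admissibility and (\ref{inrad}), $\bar\beta\ge\rho|y|$.

\smallskip\noindent\emph{Step 1: every answer in $[c_Z,\ c_Z+D_Z/(20m^2)]$ keeps $Z$ admissible.}
Let $\mu$ be the gauge of $P_Z$, and let $\Gamma(\beta)=\{w:\ip wy\ge\beta\mu(w)\}$. For $0<\beta<\beta^*$, this is the cone generated by the section $P_Z\cap\{\ip wy=\beta\}$, and $\nu(\Gamma(\beta))=V(\beta)$.

For $0\le\tau\le1/(20m^2)$, consider the linear map
\[
Rw=(1-\tau)w+\tau\ip wy\,w^*/\bar\beta .
\]
If $w\in\Gamma(\bar\beta)$, then $\mu(Rw)\le\ip wy/\bar\beta$ and $\ip{Rw}y=(\bar\beta+\tau D_Z)\ip wy/\bar\beta$. So $R$ maps $\Gamma(\bar\beta)$ into $\Gamma(\bar\beta+\tau D_Z)$. Moreover, $R$ differs from the identity by at most $\tau(1+4m)\le1/(4m)$ in operator norm. Comparing the volumes of the cones inside the unit ball gives
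\[
\frac\eta2\ge V(\bar\beta+\tau D_Z)\ge\Big(\frac{1-1/(4m)}{1+1/(4m)}\Big)^m\frac\eta2\ge\frac\eta4 .
\]
The new facet therefore has $\nu$-measure at least $\eta/4$, and the old facets lose at most $\eta/2$ in total. This proves Step 1.

\smallskip\noindent\emph{Step 2: the intervals are close to a common point.}
Let $S$ be the supremum of $\ip gd$ over all $g\in P\cap E_{\tilde Z}$ and all $\tilde Z\in\Omega$. We claim that
\begin{equation}\label{rel}
D_Z\le S-c_Z\le2M^2\ell^{-2}D_Z .
\end{equation}
The first inequality holds because the maximum over $P\cap E_Z$ is $c_Z+D_Z$.

For the second, choose $j$ such that
\[
F=F_j\cap\{w:\ip wy\ge\bar\beta\}
\]
has $\nu(F)\ge\eta/(2t)\ge8^{-M}$. By (\ref{area}), Lemma \ref{shift} applies to the transcript with $(-d,-c_Z)$ appended.

Let $\tilde g\in P\cap E_{\tilde Z}$ with $\tilde Z\in\Omega$. By (\ref{diam2}), $\tilde g\in E_Z+(0,\tilde\delta)$ with $|\tilde\delta|_H\le M^2$. Put $\gamma=\ell^2/M^2$. The lemma gives $g\in P\cap(E_Z-(0,\gamma\tilde\delta))$ with $\ip gd\ge c_Z$. The point $(g+\gamma\tilde g)/(1+\gamma)$ lies in $P\cap E_Z$, so
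\[
c_Z+\gamma\ip{\tilde g}d\le(1+\gamma)(c_Z+D_Z).
\]
Hence $\ip{\tilde g}d-c_Z\le(1+1/\gamma)D_Z$, which proves (\ref{rel}).

\smallskip\noindent\emph{Step 3: the lengths $D_Z$ range over few scales.}
Let $a_Z=\min_i\dist(y,\R_+y_i)>0$. Write $y=\lambda y_i+e$ with $\lambda\ge0$ and $|e|=a_Z$. Then $\beta^*\le\lambda\beta_i+\sqrt m\,a_Z$, while $\ip wy\ge\lambda\beta_i-\sqrt m\,a_Z$ on $F_i$. Since $\nu(F_i)>V(\bar\beta)$, we get $\bar\beta>\lambda\beta_i-\sqrt m\,a_Z$. Thus $D_Z\le2\sqrt m\,a_Z$.

For a bound in the other direction, use $j$ and $F$ from Step 2, and now write $y=\lambda y_j+e$ with $e\perp y_j$. If $\lambda\ge0$, then $|e|\ge a_Z$. If $\lambda<0$, any $w\in F$ gives $\rho|y|\le\ip wy\le\sqrt m\,|e|$. As $|y|\ge a_Z$, in both cases $|e|\ge a_Z/(4m)$. The function $\ip we$ varies by at most $D_Z$ on $F$, so $V_0\le(D_Z/|e|)(2\sqrt m)^{m-2}$. Altogether,
\[
M^{-CM}a_Z\le D_Z\le2\sqrt m\,a_Z .
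\]
Applying (\ref{diam2}) and (\ref{gen}) to the vectors $d-\lambda d_i$ gives $a_{\tilde Z}\le(1+M/\ell)a_Z$ for all $Z,\tilde Z\in\Omega$. Together with (\ref{rel}), this shows that all the numbers $\log(S-c_Z)$, $Z\in\Omega$, lie in one interval of length $C(M\log M+k)$.

\smallskip\noindent\emph{Step 4: choice of the answer.}
Write the answer as $S-2^\zeta$. By Step 1 and (\ref{rel}), the values of $\zeta$ that keep $Z$ admissible include an interval with right endpoint $\log(S-c_Z)$ and length $\ell^3\le\ell^2/(40m^2M^2)$. By Step 3, for large $C_0$ all these intervals lie in a common interval of length $1/\ell$. Admissibility is a Borel condition on $(Z,\zeta)$. By Fubini's theorem, some $\zeta$ works for a fraction at least $\ell^4$ of $\Omega$. \hfill$\square$

\medskip
The third lemma handles the failure of genericity.

\begin{lemma}\label{update}
Suppose that less than half of $\Omega$ is generic for a list of at most $M$ directions. Then there are $\Omega'\subset\Omega$ and $H'\succeq H$ that satisfy (\ref{diam}) with $s+1$ in place of $s$, and such that
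\[
\frac{\vol\Omega'}{\vol\Omega}\ge M^{-Cm}\ell^u,\qquad M^{-C}\ell^{-2}\le\frac{\det H'}{\det H}\le\ell^{-2}.
\]
\end{lemma}

\noindent\textbf{Proof}: Fix $Z_0\in\Omega$, and use the norm $\|\xi\|=|y_{Z_0}(\xi)|+[\xi]$ on $\R^n$. By (\ref{diam2}), $|y_Z(\xi)|\le M\|\xi\|$ for all $Z\in\Omega$. Each nongeneric $Z$ has a vector $\xi$ with $\|\xi\|=1$ and $|y_Z(\xi)|<\ell$, lying in one of at most $M^u$ fixed subspaces of dimension at most $u$.

The unit sphere of each such subspace has an $\ell$-net with at most $2u(3/\ell)^{u-1}$ points. This follows by packing balls of radius $\ell/2$ in the shell between radii $1-\ell/2$ and $1+\ell/2$. So a single vector $\xi$ with $\|\xi\|=1$ satisfies $|y_Z(\xi)|\le2M\ell$ on a subset of $\Omega$ of relative volume at least $M^{-Cm}\ell^{u-1}$. For $Z$ in this subset, $1\le|y_Z(\xi)|+(M+1)[\xi]$. Hence $1/(4M)\le[\xi]\le1$.

By (\ref{diam2}), $\ip b{\xi''}$ varies by at most $M$ on $\Omega$. Restrict it to an interval of length $M\ell$ that retains a fraction at least $\ell/2$ of the subset, and call the result $\Omega'$. Then $|(Z-\tilde Z)^T\xi''|\le5M\ell$ for $Z,\tilde Z\in\Omega'$.

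Put $z=\xi''/(5M\ell)$ and $H'=H+zz^T$. The left side of (\ref{diam}) increases by at most $1$. Finally, $\det H'/\det H=1+[\xi]^2/(5M\ell)^2$, which gives the stated bounds. \hfill$\square$

\medskip\noindent\textit{The strategy and its cost}

\noindent On receiving a new query, the adversary applies Lemma \ref{update} repeatedly, increasing $s$ by one each time, until at least half of $\Omega$ is generic for the extended list of directions. It keeps the generic part, answers by Lemma \ref{answer}, and keeps the part that remains admissible.

We now bound $s$. As long as $1+s\le M^2$, Lemmas \ref{answer} and \ref{update} give
\[
\frac{\vol\Omega}{\vol\Omega_0}\ge\ell^{5M}\big(M^{-Cm}\ell^u\big)^s .
\]
On the other hand, (\ref{diam}) places $\Omega$ in an ellipsoid, so
\[
\frac{\vol\Omega}{\vol\Omega_0}\le(2M)^{q(m+1)}(\det H)^{-(m+1)/2}\le(2M)^{q(m+1)}\big(M^C\ell\big)^{(m+1)s}.
\]
Recall that $m+1-u\ge m/2$ and $\ell\le M^{-C_0}$. For large $C_0$, the two bounds imply $\ell^{-ms/4}\le\ell^{-q(m+1)-5M}$. Therefore
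\begin{equation}\label{count}
s\le6q+20M/m\le16M .
\end{equation}
Since $M\ge24$, one further update would still leave $1+s\le M^2$. By induction, (\ref{count}) holds throughout. In particular, every sequence of updates terminates.

\medskip\noindent\textit{Two indistinguishable sets}

\noindent When the scheme stops, choose $Z\in\Omega$. It is admissible and generic for the final transcript. Since $\det H\le\ell^{-2s}$, some eigenvalue of $H$ is at most $\ell^{-2s/q}$. So there is $\delta$ with $|\delta|_H=\ell^2$ and $\ell^{2+s/q}\le|\delta|\le1$. Put
\[
K_\pm=P\cap\big(E_Z\pm(0,\delta)\big).
\]
By (\ref{area}) and Lemma \ref{shift}, $h_{K_\pm}(d_j)=c_j$ for every $j$. Both sets lie in the ball of radius $3\sqrt n$. Since $A$ has norm at most $1/2$, their distance is at least $|\delta|$.

The scheme gives the same output for both sets, so $2\varepsilon\ge|\delta|/(3\sqrt n)$. By (\ref{count}), $mq\ge n^2/6$ and $\log M\le\log n+M/n$, we obtain
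\[
\log\frac1\varepsilon\le k\Big(3+\frac sq\Big)\le C_1\Big(\frac Tn+\log n\Big)\Big(1+\frac T{n^2}\Big)
\]
for an absolute constant $C_1$. If $T\le n\log n$, the right side is at most $4C_1\log n$. This is excluded when $\varepsilon<n^{-4C_1}$. Hence $T>n\log n$, and
\[
\log\frac1\varepsilon\le2C_1\Big(\frac Tn+\frac{T^2}{n^3}\Big).
\]
One of the two terms on the right is at least half of the left side, which proves the theorem. \hfill$\square$

\end{document}
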